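\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}

\begin{document}
\begin{center}
{\LARGE\textbf{A criterion for unbiasedness of Kolmogorov-Smirnov type tests, and the removal of their bias}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract:} \textit{We study all two-sample tests which reject when the difference of the empirical distribution functions leaves a band. For arbitrary boundaries, sample sizes and level, such a test is unbiased if and only if, under the hypothesis and given acceptance, all ranks are equally likely to belong to the second sample. Hence every weighted Kolmogorov-Smirnov test is unbiased for equal sample sizes. We prove the same for the Birnbaum-Hall test with any number of samples. For unequal sizes we show that the Kolmogorov-Smirnov band can be moved, with randomization on its boundary, so that the test becomes exactly unbiased. The new test is asymptotically equivalent to the usual one.}

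\section{Introduction}

A test of equality of distributions should not reject less often when the distributions differ than when they agree. The Kolmogorov-Smirnov test and its weighted versions are used when we do not know what difference to expect, so we need this property against every alternative. It is hard to verify. The power depends on an unknown function, and neither a simulation nor a limit theorem tells us where its minimum lies.

One necessary condition is easy to check: the derivative of the power at the hypothesis has to vanish. For a rank test this is a finite system of counting identities. In general it is not sufficient.

We prove that it is sufficient for every two-sample test of Kolmogorov-Smirnov type, whatever the boundaries are (Theorem \ref{main}). This decides which of these tests are unbiased. The same method applies to several samples of equal size (Theorem \ref{many}). It also shows how to remove the bias when two sample sizes differ. We prove that the identities can be solved for a band of any constant width (Theorem \ref{exist}), and that this costs nothing asymptotically (Theorem \ref{equiv}).

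\section{Biasedness and unbiasedness of Kolmogorov-Smirnov type tests}

We begin with definitions. A test of exact size $\alpha$ is \emph{unbiased} if its power is at least $\alpha$ at every alternative, and \emph{strictly unbiased} if the power always exceeds $\alpha$ there.

Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$, where $n,m\ge2$, be independent samples with continuous distribution functions $F$ and $G$. The hypothesis is $H:F=G$ and the alternative is $F\ne G$. Put $N=n+m$, $\lambda=m/N$ and $\sigma^2=nm/N$. Let $w_k=1$ if the $k$-th smallest observation is a $y$, and $w_k=0$ otherwise. Under $H$ the word $w=w_1\dots w_N$ is uniformly distributed on the set $W$ of words with $n$ zeros and $m$ ones. With $S_k=w_1+\dots+w_k$, the Kolmogorov-Smirnov statistic is
\[
D_{n,m}=\sup_t|\hat F_n(t)-\hat G_m(t)|=\sigma^{-2}\max_k|S_k-\lambda k|.
\]
We identify $w$ with the lattice path $v_k=(k-S_k,S_k)$ from $(0,0)$ to $(n,m)$.

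Take arbitrary bounds $l_k\le u_k$ and call a path \emph{allowed} if $l_k\le S_k\le u_k$ for all $k$. We assume that some path is allowed. Let $\cB$ be the set of points visited by allowed paths, so that a path is allowed if and only if it stays in $\cB$. The pointwise median of three sequences $(S_k)$ is again a path, and it is allowed if two of the three are. This gives the following property:
\begin{equation}\label{rect}
(i,j),(i',j')\in\cB,\quad i\le p\le i',\quad j'\le q\le j\quad\Longrightarrow\quad(p,q)\in\cB .
\end{equation}
Indeed, an allowed path through $(i,j)$ has $S_{p+q}\ge q$, one through $(i',j')$ has $S_{p+q}\le q$, and we take their median with any path through $(p,q)$.

A point $v\in\cB$ is an \emph{outer corner} if no other point of $\cB$ lies weakly north-west of it, or if none lies weakly south-east of it. By (\ref{rect}), the first case occurs exactly when $v-(1,0)$ and $v+(0,1)$ are outside $\cB$. A \emph{band test} accepts $H$ with probability
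\[
a(w)=\prod_{k=0}^N\omega(v_k),
\]
where $\omega=0$ outside $\cB$, $0<\omega\le1$ at the outer corners other than $(0,0)$ and $(n,m)$, and $\omega=1$ on the rest of $\cB$. Taking $\omega=1$ on all of $\cB$ gives the nonrandomized test with boundaries $l_k,u_k$. We write
\[
A(F,G)=E_{F,G}\,a(w),\qquad \alpha=1-A(F,F),\qquad |a|=\sum_w a(w).
\]
The test is \emph{balanced} if
\begin{equation}\label{bal}
\sum_{w\in W}a(w)\,w_k=\lambda|a|,\qquad k=1,\dots,N.
\end{equation}
By counting paths forwards and backwards, (\ref{bal}) can be checked in $O(nm)$ arithmetic operations.

Against one-sided alternatives, unbiasedness of monotone rank tests goes back to Lehmann \cite{Leh}. For the two-sided Kolmogorov-Smirnov test, Gordon and Klebanov \cite{GK} proved unbiasedness at one level when $n=m$. Bubeliny \cite{Bub} showed that for $n\neq m$ the test is biased at its smallest level. He also found it unbiased at the second smallest level if $|n-m|=2$, and at the third for the sizes $(6,2)$ and $(7,3)$, and he asked for the exact relation between sizes, level and unbiasedness. At these extreme levels the power is a single integral, whose integrand can be minimized pointwise. Jure\v ckov\'a and Kalina \cite{JK} discuss the first-order condition for unbiasedness of general tests. Weighted statistics are studied in \cite{Can,DS} and recently in \cite{Led}. In the one-sample problem, Frey \cite{Fr} constructed unbiased tests from bands, and Theorem \ref{exist} below is a two-sample counterpart of his tests.

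Our main tool is the following lemma, which plays the role that Anderson's inequality \cite{And} has in the Gaussian limit. Its proof combines polarization \cite{BT}, the exchange of paths at their meeting points \cite{KM}, and Harris's inequality \cite{Har}. The latter says that, for independent random signs, two increasing events are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated.

Call a family of intervals of integers \emph{hereditary} if it contains all nonempty subintervals of its members. Write $\operatorname{span}(i,j)=[\min(i,j),\max(i,j)]$.

\begin{lemma}\label{fold}
For $t\in\mathbb R$ let $\cI_t$ be a hereditary family, which changes only finitely many times. Let $P(t)$ and $Q(t)$ count the observations not exceeding $t$ in independent samples of the same size $r$ from $F$ and $G$. Put
\[
\Pi(F,G)=\Pr\big(\operatorname{span}(P(t),Q(t))\in\cI_t\text{ for all }t\big).
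\]
If $c\ge0$ and $\eta=(G-F-c)_+$, then $\Pi(F+\eta,G-\eta)\ge\Pi(F,G)$.
\end{lemma}

\begin{proof}
Both $F+\eta=\max(F,G-c)$ and $G-\eta=\min(G,F+c)$ are continuous distribution functions. We may assume $r\ge1$ and $c<1$. Let $p(s)$ and $q(s)$ be the counting functions of independent uniform samples of size $r$ on $[0,1]$ and on $[-c,1-c]$. For given $t$, let $s^-\le s^+$ be the numbers $F(t)$ and $G(t)-c$ in increasing order. Under $(F+\eta,G-\eta)$ we can realize $(P,Q)$ as $(p(s^+),q(s^-))$. Under $(F,G)$ we get the same pair for $t$ in $R_1=\{G-c\le F\}$, and the pair $(p(s^-),q(s^+))$ for $t$ in the complement $R_2$.

We condition on the functions $f=\min(p,q)$ and $g=\max(p,q)$. The set $\{f<g\}$ consists of finitely many maximal intervals, which we call excursions. Let $\varepsilon_i$ be the sign of $q-p$ on the $i$-th excursion. Every sign vector $\varepsilon$ determines two counting functions $p_\varepsilon,q_\varepsilon$ with $r$ jumps each.

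The joint density of the samples is constant on its support. So $\varepsilon$ is conditionally uniform on the vectors for which all jumps below $0$ belong to $q_\varepsilon$ and all jumps above $1-c$ belong to $p_\varepsilon$. Jumps of the first kind, if present, force the first sign to be $+$. Jumps of the second kind force the last sign to be $+$. There are no other restrictions. Thus the signs are independent, and each is either fair or equal to $+$.

We claim that the interval $J_t(\varepsilon)=\operatorname{span}(p_\varepsilon(s^+),q_\varepsilon(s^-))$ can only shrink when a sign changes from $-$ to $+$. Suppose that $s^-$ and $s^+$ lie in the same excursion. The sign $-$ gives $[f(s^-),g(s^+)]$, and this contains the numbers $f(s^+)$ and $g(s^-)$ given by the sign $+$. In every other case $f=g$ somewhere in $[s^-,s^+]$, so $g(s^-)\le f(s^+)$. Then $J_t=[q_\varepsilon(s^-),p_\varepsilon(s^+)]$, and the change can only raise $q_\varepsilon$ and lower $p_\varepsilon$. This proves the claim.

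It follows that the sets $E_i=\{\varepsilon:J_t(\varepsilon)\in\cI_t\text{ for all }t\in R_i\}$ are increasing. Reversing all signs exchanges $p_\varepsilon$ and $q_\varepsilon$. So the event defining $\Pi(F,G)$ is $\{\varepsilon\in E_1,\,-\varepsilon\in E_2\}$, and the event defining $\Pi(F+\eta,G-\eta)$ is $\{\varepsilon\in E_1\cap E_2\}$. Since $\varepsilon$ is stochastically larger than $-\varepsilon$, Harris's inequality gives
\begin{align*}
\Pr(\varepsilon\in E_1,\,-\varepsilon\in E_2)&\le\Pr(\varepsilon\in E_1)\Pr(-\varepsilon\in E_2)\\
&\le\Pr(\varepsilon\in E_1)\Pr(\varepsilon\in E_2)\le\Pr(\varepsilon\in E_1\cap E_2).
\end{align*}
We average over $f$ and $g$.
\end{proof}

The lemma needs equal sample sizes and a symmetric condition, and a general band test has neither. We obtain both by adding a second copy of the word and looking at the places where the copies disagree. Duplication is a familiar device for correlation inequalities \cite{Gin}. In what follows $h=G-F$ and $M=(1-\lambda)F+\lambda G$, so that $F=M-\lambda h$ and $G=M+(1-\lambda)h$.

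\begin{theorem}\label{main}
For every band test and all sample sizes $n,m\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] The test is unbiased.
\item[(ii)] The test is balanced.
\item[(iii)] For all $F,G$ and $c,c'\ge0$, the power does not increase when $M$ is kept fixed and $h$ is replaced by $\max(-c',\min(h,c))$.
\end{enumerate}
If these hold and $\alpha>0$, the test is strictly unbiased.
\end{theorem}

\begin{proof}
Taking $c=c'=0$ shows that (iii) implies (i).

\emph{Step 1: (i) implies (ii).} Let $F$ be uniform on $[0,1]$ and let $G$ have density $1+\tau\psi$, where $\psi$ is bounded and $\int\psi=0$. The word $w$ has probability $|W|^{-1}E\prod_k(1+\tau w_k\psi(U_{(k)}))$, where $U_{(1)},\dots,U_{(N)}$ are uniform order statistics. By (i) the derivative of $A$ at $\tau=0$ vanishes. So $\sum_k\pi_kE\psi(U_{(k)})=0$, where $\pi_k=\sum_wa(w)w_k$. As $\psi$ is arbitrary, the combination of the densities of the $U_{(k)}$ with coefficients $\pi_k$ is constant. These densities are linearly independent and have a constant sum. Hence all $\pi_k$ are equal, and $\sum_k\pi_k=m|a|$ gives (\ref{bal}).

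\emph{Step 2: two copies.} From now on the test is balanced. For finite signed measures without atoms put
\[
\langle\nu_1,\dots,\nu_N\rangle=\int_{t_1<\dots<t_N}\nu_1(dt_1)\cdots\nu_N(dt_N).
\]
This form is multilinear and bounded by the product of the total variations $\|\nu_k\|$. We identify measures with their distribution functions. With $\mu_0=F$ and $\mu_1=G$ we have
\[
A(F,G)=n!\,m!\sum_wa(w)\langle\mu_{w_1},\dots,\mu_{w_N}\rangle .
\]
For continuous distribution functions $F',G'$ put $\mu_{00}=F$, $\mu_{11}=G$, $\mu_{01}=F'$, $\mu_{10}=G'$ and
\[
T(F',G')=\sum_{w,w'\in W}a(w)a(w')\langle\mu_{w_1w_1'},\dots,\mu_{w_Nw_N'}\rangle .
\]
Both words have $m$ ones, so the pairs $01$ and $10$ occur equally often. Let $T_r$ be the part of the sum in which each occurs $r$ times. Then
\[
T_r(F',G')=\frac{E\,a(w)a(w')}{(n-r)!\,(m-r)!\,r!^2},
\]
where $(w,w')$ is read from four independent samples of sizes $n-r$, $m-r$, $r$, $r$ from $F$, $G$, $F'$, $G'$. Denote their counting functions by $X,Y,P,Q$. At time $t$ the two paths are at $(X+P,Y+Q)$ and $(X+Q,Y+P)$.

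Let $\rho_0,\dots,\rho_N$ be further independent variables, uniform on $(0,1)$, and condition on $X,Y,\rho$. For $0\le i\le j\le r$ put
\[
v=(X(t)+i,Y(t)+j),\qquad v'=(X(t)+j,Y(t)+i),
\]
and let $[i,j]\in\cI_t$ if and only if $\omega(v)\omega(v')\ge\rho_{X(t)+Y(t)+i+j}$. This family is hereditary. Indeed, if $[i,j]\in\cI_t$, then $v,v'\in\cB$. The two points given by a proper subinterval lie in the square with north-west corner $v$ and south-east corner $v'$, and they differ from both. By (\ref{rect}) they belong to $\cB$. They are not outer corners, so $\omega=1$ at both.

Given the four samples, the probability that $\operatorname{span}(P(t),Q(t))\in\cI_t$ for all $t$ is $a(w)a(w')$. Therefore Lemma \ref{fold} gives, for $c\geq0$ and $\eta=(h-c)_+$,
\begin{equation}\label{Tr}
T_r(F+\eta,G-\eta)\ge T_r(F,G)\quad\text{for every }r .
\end{equation}

Let $L_k(w)$ be $\langle\mu_{w_1},\dots,\mu_{w_N}\rangle$ with the $k$-th entry replaced by $\eta$, and put
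\[
L=\sum_wa(w)\sum_k(\lambda-w_k)L_k(w).
\]
We expand in $\eta$ and apply (\ref{bal}) to the sum over $w'$. This gives
\begin{align*}
T(F+\eta,G-\eta)-T(F,G)&=\sum_{w,w'}a(w)a(w')\sum_k(w_k'-w_k)L_k(w)+O(\|\eta\|^2)\\
&=|a|L+O(\|\eta\|^2),\\
A(F+\lambda\eta,G-(1-\lambda)\eta)-A(F,G)&=n!\,m!\,L+O(\|\eta\|^2).
\end{align*}
The constants depend only on the test. Using (\ref{Tr}) for $r\ne1$, we obtain
\begin{equation}\label{step}
A(F+\lambda\eta,G-(1-\lambda)\eta)-A(F,G)\ge\frac{n!\,m!}{|a|}\big[T_1(F+\eta,G-\eta)-T_1(F,G)\big]-C\|\eta\|^2 .
\end{equation}
The bracket is nonnegative, again by (\ref{Tr}).

\emph{Step 3: (ii) implies (iii).} For $c\ge0$ the functions
\[
F_c=\max(F,M-\lambda c),\qquad G_c=\min(G,M+(1-\lambda)c)
\]
are distribution functions with the same $M$ and with difference $\min(h,c)$. For $c=1$ they are $F$ and $G$.

Suppose first that $F$ and $G$ are piecewise linear, with $\ell$ pieces in a common partition. For $0<\delta\le c$ apply (\ref{step}) to the pair $(F_c,G_c)$ at the height $c-\delta$. Then $\eta=(\min(h,c)-c+\delta)_+$ and $\|\eta\|\le\ell\delta$, so
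\[
A(F_{c-\delta},G_{c-\delta})\ge A(F_c,G_c)-C\ell^2\delta^2 .
\]
We sum these inequalities along a partition of $[c,1]$ and let its mesh tend to zero. The result is $A(F_c,G_c)\ge A(F,G)$.

The function $A$ is continuous under uniform convergence of continuous distribution functions, because ties have probability zero. So the inequality holds for all $F,G$. Exchanging the two samples preserves the class of balanced band tests, and this gives the truncation of $h$ from below.

\emph{Step 4: strictness.} Let $\alpha>0$. If $\cB$ is the whole rectangle, only the words $0^n1^m$ and $1^m0^n$ can be rejected. By (\ref{bal}) for $k=1$ and $k=N$ they are rejected with the same probability. Dividing the rejection probability by this number gives a nonrandomized balanced band test. We may therefore assume that $\cB$ is not the whole rectangle.

We evaluate the bracket in (\ref{step}). Let $r=1$ and fix $X,Y,\rho$. For the event of Lemma \ref{fold} to occur, the two remaining observations must lie in the same maximal interval $I$ of $\{t:[0,1]\in\cI_t\}$. By heredity it does not matter where in $I$ they lie. Thus $\Pi(F',G')=\sum_IF'(I)G'(I)$, summed over some of these intervals, which we call good. Writing $\eta(I)$ and $h(I)$ for increments over $I$, we get
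\begin{equation}\label{gain}
(n-1)!\,(m-1)!\,\big[T_1(F+\eta,G-\eta)-T_1(F,G)\big]=E\sum_{I\text{ good}}\eta(I)h(I)+O(\|\eta\|^2).
\end{equation}
Every term of the sum is nonnegative, since $\eta$ is a nondecreasing function of $h$.

Next we find a good half-line. By (\ref{bal}) both $(1,0)$ and $(0,1)$ are in $\cB$, and hence so is $(1,1)$. By (\ref{rect}) one of the points $(0,m)$, $(n,0)$ is outside $\cB$. The cases are symmetric, so let it be $(0,m)$, and let $(i,m)$ be the leftmost point of $\cB$ in the top row. Some allowed path visits both $(1,1)$ and $(i,m)$: take the median of an allowed path through each point and any path through both. Let $u$ be its word without the first two letters.

Suppose that the observations counted by $X,Y$ are $t_1<\dots<t_{N-2}$ and form the word $u$, and that all $\rho_j\le\min_{\cB}\omega^2$. Then $[1,1]\in\cI_t$ for all $t$. The interval $[0,1]$ belongs to $\cI_t$ for $t<t_1$, but not when $(X+1,Y+1)=(i,m)$. So $(-\infty,t_k)$ is good for some $k$ which depends only on $u$.

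Now let $F\ne G$. Exchanging the samples if necessary and using (iii), we may assume that $h\ge0$ and $h\not\equiv0$. Choose $c_0>0$ and an open interval $O$ with $M(O)>0$ on which $h>2c_0$. Consider the event of the previous paragraph together with $t_k\in O$. It has positive probability when both samples come from $M$. By continuity there are $\kappa>0$ and $c_1\in(0,c_0)$ such that its probability is at least $\kappa$ whenever both distribution functions are within $2c_1$ of $M$.

Repeat Step 3 for a sufficiently close piecewise linear approximation of $(F,G)$. For $\delta\le c\le c_1$, on the event just described, the half-line $I=(-\infty,t_k)$ contributes $\delta c$ to the sum in (\ref{gain}). So each such step increases $A$ by at least $nm\kappa c\delta/|a|-O(\delta^2)$. We sum, let $\delta\to0$, and then remove the approximation. This gives
\[
A(M,M)-A(F,G)\ge\frac{nm\kappa c_1^2}{2|a|}>0 .\qedhere
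\]
\end{proof}

\begin{corollary}\label{weights}
Let $n=m$, and let $\psi_1,\dots,\psi_{N-1}$ be nondecreasing functions. The test which rejects for large values of $\max_k\psi_k(|2S_k-k|)$ is strictly unbiased at every attainable level $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
It is a band test. It is invariant under the exchange of zeros and ones, so it is balanced.
\end{proof}

The corollary covers $\sup|\hat F_n-\hat G_n|/q((\hat F_n+\hat G_n)/2)$ for every positive weight $q$, with the supremum over any range of ranks. It also covers the largest likelihood ratio statistic, and the smallest two-sided Fisher $p$-value, of the $2\times2$ tables obtained by cutting the pooled sample.

\begin{remark}
For even $N$ the median test, which accepts if $|S_{N/2}-m/2|\le c$, is balanced for all $n,m$. Indeed, it is invariant under reversal of the word and under permutations within each half. The unbiased cases with $n\ne m$ found in \cite{Bub} are tests of this kind: they reject when one half of the word contains no observation of the smaller sample.
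\end{remark}

\begin{remark}
The criterion fails for general rank tests. For $n=m=2$, the two-sided Wilcoxon test which accepts only $0110$ and $1001$ satisfies (\ref{bal}). It accepts with probability $1/3$ under $H$, and with probability close to $1/2$ if $G$ is concentrated near the median of $F$.
\end{remark}

Since the families in Lemma \ref{fold} may depend on $t$, they can also carry further samples. Consider $J$ independent samples of size $n$, with continuous distribution functions $F_1,\dots,F_J$ and empirical distribution functions $\hat F_1,\dots,\hat F_J$. The test of Birnbaum and Hall \cite{BH} rejects $F_1=\dots=F_J$ for large values of $\max_{i,j}\sup_t|\hat F_i(t)-\hat F_j(t)|$.

\begin{theorem}\label{many}
Let $\cI$ be a hereditary family, and accept if and only if
\[
\big[\min_jn\hat F_j(t),\ \max_jn\hat F_j(t)\big]\in\cI\quad\text{for all }t.
\]
The power does not increase when two of the distribution functions are both replaced by their average, and the test is unbiased. In particular, the Birnbaum-Hall test is unbiased for every $J$, every $n$ and every critical value.
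\end{theorem}

\begin{proof}
Given samples $3,\dots,J$, acceptance is an event of the type considered in Lemma \ref{fold}. Let $\Delta=\sup|F_1-F_2|$. Apply the lemma with $c=\Delta/2$, and then apply it with the same $c$ and the two samples exchanged. The sum $F_1+F_2$ is preserved, the distance becomes at most $\Delta/2$, and the power does not increase. Iteration and continuity give the first statement.

Averaging all pairs in turn acts on $(F_1,\dots,F_J)$ by a doubly stochastic matrix with positive entries. Under repetition all $F_j$ converge uniformly to their mean, where the power equals the size.
\end{proof}

The theorem also applies to the test which rejects when the confidence bands $[l(\hat F_j),u(\hat F_j)]$ fail to have a common point at some $t$, for any nondecreasing functions $l\le u$.

We return to two samples. For $n\ne m$ the Kolmogorov-Smirnov band has no symmetry that would make it balanced. We keep its width and move its centre. For an integer $d\ge1$, we say that a function $a\not\equiv0$ has \emph{width} $d$ if
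\[
a(w)=\prod_{k=1}^{N-1}g_k(S_k),
\]
where each $g_k$ equals $1$ on $d$ consecutive integers $b_k,\dots,b_k+d-1$, takes a value in $[0,1]$ at one of the two neighbouring integers, and vanishes elsewhere. We let $g_0$ and $g_N$ be the indicators of $\{0\}$ and $\{m\}$.

\begin{theorem}\label{exist}
For all $n,m\ge2$ and $d\ge1$ there is a function of width $d$ which satisfies (\ref{bal}). Every such function defines a band test, and this test is unbiased.
\end{theorem}

\begin{proof}
For any product $a=\prod g_k(S_k)$, exchanging $w_k$ and $w_{k+1}$ affects only the $k$-th factor. Hence
\begin{equation}\label{flux}
\Delta_k:=\sum_wa(w)(w_k-w_{k+1})=\sum_jR_k(j)\big(g_k(j+1)-g_k(j)\big).
\end{equation}
Here $R_k(j)$ is the sum of $\prod_{l\ne k}g_l(S_l)$ over the words with $S_{k-1}=j$ and $(w_k,w_{k+1})=(1,0)$, or equivalently $(0,1)$. Condition (\ref{bal}) says that $\Delta_1=\dots=\Delta_{N-1}=0$.

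\emph{Existence.} For $\beta>0$ and $\theta\in[-d,m]^{N-1}$ take $g_k=e^{-V_k}$, where
\[
V_k(j)=\beta\operatorname{dist}(j,[\theta_k,\theta_k+d]),\qquad j\in\mathbb Z .
\]
By (\ref{flux}), $\Delta_k\le0$ on the face $\theta_k=-d$ and $\Delta_k\ge0$ on the face $\theta_k=m$. A continuous map of a cube with these signs has a zero, by the Poincar\'e-Miranda theorem. We fix such a $\theta$ for each $\beta$.

We show that the resulting functions $a$ do not vanish as $\beta\to\infty$. Extend $V_k$ linearly between the integers. It is convex and vanishes at some $c_k\in\{0,\dots,m\}$. Put $c_0=0$, $c_N=m$ and $V(s)=\sum_kV_k(s_k)$, and let $V_*$ be the minimum of $V$ over lattice paths. For $\delta=N^{-2}$ the sequence $s_k=(1-\delta)\lambda k+\delta c_k$ has increments in $[0,1]$. If $U$ is uniform on $(0,1)$, then $\lfloor s_k+U\rfloor$ is a lattice path, and the expected value of $V$ on it is $V(s)$. Therefore
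\[
V_*\le V(s)\le(1-\delta)\sum_kV_k(\lambda k)\le(1-\delta)E_aV\le(1-\delta)(V_*+\log|W|),
\]
where $E_a$ refers to the distribution $a/|a|$. The third inequality is Jensen's, since $E_aS_k=\lambda k$. The fourth holds because $E_aV+\log|a|$ is the entropy of $a/|a|$, and $|a|\ge e^{-V_*}$. Thus $\max a=e^{-V_*}\ge|W|^{-N^2}$ for every $\beta$.

Let $\beta\to\infty$ along a sequence on which every $b_k=\lceil\theta_k\rceil$ is constant and every $g_k(j)$ converges. The limit $a$ is nonzero and satisfies (\ref{bal}). The distances of $b_k-1$ and $b_k+d$ from $[\theta_k,\theta_k+d]$ add up to $1$, so the limit of $g_k$ vanishes at one of these points at least. Hence $a$ has width $d$.

\emph{Randomization occurs only at outer corners.} Let $a$ be any function of width $d$ satisfying (\ref{bal}), and define $\cB$ by the supports of the $g_k$. Suppose that $v\in\cB$ is a point of level $k$ at which $0<g_k<1$. By symmetry let it correspond to $S_k=b+d$, where $b=b_k$.

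Some allowed word through $v$ has $(w_k,w_{k+1})=(1,0)$. If $v+(1,-1)\in\cB$, this follows from (\ref{rect}). Otherwise all allowed words pass through $v$. By (\ref{bal}) one of them has $w_k=1$ and one has $w_{k+1}=0$, and we join them at $v$. So $R_k(b+d-1)>0$, and the sum in (\ref{flux}) has a negative term. Since $\Delta_k=0$, it also has a positive term, which means $R_k(b-1)>0$.

It follows that $g_{k-1}(b-1)>0$ and $g_{k+1}(b)>0$. Each support has at most $d+1$ points, so $g_{k-1}(b+d)=0$ and $g_{k+1}(b+d+1)=0$. In other words, $v-(1,0)$ and $v+(0,1)$ are outside $\cB$, and $v$ is an outer corner. Theorem \ref{main} now applies.
\end{proof}

For example, let $n=4$, $m=3$ and $d=2$. One solution rejects always if $D_{4,3}=1$, and with probability $1/4$ if $D_{4,3}=3/4$. Its size is $0.1$.

To obtain a prescribed level $\alpha\in(0,1)$ we randomize between two consecutive widths. For $1\le d\le m$ choose any balanced $a_d$ of width $d$, and put $a_0\equiv0$ and $a_{m+1}\equiv1$. Let $\alpha(d)$ be the size of $a_d$, and let $d^*$ be the smallest $d$ with $\alpha(d)\le\alpha$. Let $\varphi$ be the mixture of $1-a_{d^*-1}$ and $1-a_{d^*}$ which has size $\alpha$.

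The last theorem shows that the test with rejection probability $\varphi$ is close to the Kolmogorov-Smirnov test. Let $B$ be a Brownian bridge, let $K(z)=\Pr(\sup|B|\le z)$, and define $z_\alpha$ by $K(z_\alpha)=1-\alpha$. We use two results from \cite{Pre}. First, marginals of log-concave functions are log-concave. Second, if nonnegative functions satisfy $f_3((x+y)/2)^2\ge f_1(x)f_2(y)$ for all $x,y$, then $(\int f_3)^2\ge\int f_1\int f_2$ (the Pr\'ekopa-Leindler inequality).

\begin{theorem}\label{equiv}
For all $n,m\ge2$ and $\alpha\in(0,1)$ the test $\varphi$ is strictly unbiased. If $\alpha$ is fixed and $\min(n,m)\to\infty$, with no restriction on $n/m$, then
\[
E_H\big|\varphi-\mathbf 1\{\sigma D_{n,m}>z_\alpha\}\big|\to0 .
\]
The same convergence therefore holds under contiguous alternatives. The power of $\varphi$ tends to $1$ whenever $\sigma\sup|F-G|\to\infty$.
\end{theorem}

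\begin{proof}
Both components of $\varphi$ are unbiased. If $\alpha(d^*)>0$, then $a_{d^*}$ is strictly unbiased, and it has positive weight. If $\alpha(d^*)=0$, then $d^*\ge2$, because $S_2$ takes three values. In that case $a_{d^*-1}$ is strictly unbiased and has positive weight.

Since $E_aS_k=\lambda k$, a balanced function of width $d$ satisfies
\begin{equation}\label{centre}
b_k-1\le\lambda k\le b_k+d,\qquad\text{and}\qquad|S_k-\lambda k|\le d\ \text{ whenever }a(w)>0 .
\end{equation}
We shall prove that, for any such functions,
\begin{equation}\label{claim}
d/(2\sigma)\to z\in(0,\infty)\quad\Longrightarrow\quad E_H\big|a-\mathbf 1\{\sigma D_{n,m}\le z\}\big|\to0 .
\end{equation}
Then $\alpha(d)\to1-K(z)$. If $d/\sigma\to0$, then $\alpha(d)\to1$ by (\ref{centre}). Hence $d^*/(2\sigma)\to z_\alpha$, and the stated convergence follows from (\ref{claim}). By (\ref{centre}) we also have $\varphi=1$ when $\sigma D_{n,m}>d^*/\sigma$, which gives the last statement of the theorem.

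\emph{Step 1: $\liminf E_Ha\ge K(z)$.} We represent $a$ by a convex set. Let $0<\xi_1<\dots<\xi_n$ and $0<\zeta_1<\dots<\zeta_m$ have the log-concave joint density $|W|^{-1}\exp(-\max(\xi_n,\zeta_m))$. Their word is uniform on $W$. The pooled values $t_1<\dots<t_N$ have independent standard exponential spacings, independent of the word. Put
\[
e_{k,j}=\zeta_{j+1}-\xi_{k-j},
\]
with $e_{k,j}=+\infty$ for $j\ge\min(k,m)$ and $e_{k,j}=-\infty$ for $j<\max(0,k-n)$. Then $e_{k,j}$ is nondecreasing in $j$, and almost surely $S_k\le j$ if and only if $e_{k,j}>0$.

Replace by zero any fractional value of $g_k$ at a point outside $\cB$. This does not change $a$. Let $[l,u]$ be the support of $g_k$, and impose the conditions
\begin{align*}
&e_{k,l-1}<0<e_{k,u},\\
&e_{k,u-1}>-s_k\quad\text{if }g_k(u)=1-e^{-s_k}<1,\\
&e_{k,l}<s_k\quad\text{if }g_k(l)=1-e^{-s_k}<1 .
\end{align*}
The conditions in the first line say that the word is allowed. By the proof of Theorem \ref{exist}, an allowed word through an upper fractional point has $(w_k,w_{k+1})=(1,0)$, and one through a lower fractional point has $(0,1)$. For such a word the additional condition says that $t_{k+1}-t_k<s_k$. For the other allowed words it holds automatically. So, given the word, all conditions hold with probability $a(w)$.

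For $\delta\in\mathbb R^{N-1}$ let $\Phi(\delta)$ be the probability that all conditions hold with $e_{k,j}-\delta_k$ in place of $e_{k,j}$. The conditions are linear in $(\xi,\zeta,\delta)$, so $\Phi$ is log-concave. Also $\Phi(0)=E_Ha>0$.

The finite conditions have distinct bounding hyperplanes. Thus $\partial\Phi/\partial\delta_k$ exists at $0$ and is a signed sum of the probability densities on the faces of level $k$. Up to a null set, the face belonging to $e_{k,j}$ is reached from the allowed words with $S_{k-1}=j$ and $S_{k+1}=j+1$, when the spacing $t_{k+1}-t_k$ equals $0$ or $s_k$ respectively. The exponential density there is $1$ or $e^{-s_k}$. This equals $|g_k(j+1)-g_k(j)|$, except at the outer side of a fractional point, where $R_k(j)=0$ and the face contributes nothing. Increasing $\delta_k$ relaxes the conditions where $g_k$ rises and tightens those where it falls. By (\ref{flux}),
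\[
\frac{\partial\Phi}{\partial\delta_k}(0)=\frac{\Delta_k}{|W|}=0 .
\]
A concave function whose partial derivatives all vanish at an interior point has its maximum there. Hence, for every $\delta$,
\begin{equation}\label{shift}
E_Ha\ge\Phi(\delta)\ge\Pr\big(e_{k,b_k-1}<\delta_k<e_{k,b_k+d-1}\text{ for all }k\big).
\end{equation}
By (\ref{centre}), those inequalities in (\ref{shift}) which involve an infinite value are true.

Add one more exponential spacing to obtain $t_{N+1}$. Then $\xi/t_{N+1}$ and $\zeta/t_{N+1}$ are the order statistics of two independent uniform samples. For finite $e_{k,j}$ with $|j-\lambda k|\le d+1$, both $(j+1)/m$ and $(k-j)/n$ equal $k/N+o(1)$ uniformly. Weak convergence of the two uniform quantile processes gives
\[
\frac{\sigma e_{k,j}}{t_{N+1}}=\frac{j-\lambda k}{\sigma}+Z_N(k/N)+o_P(1)
\]
uniformly in these $k,j$. Here $Z_N$ converges weakly to $B$, since $\sigma^2/n+\sigma^2/m=1$. Choose
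\[
\delta_k=N(b_k+d/2-1-\lambda k)/\sigma^2 .
\]
The numbers $\sigma\delta_k/N$ are bounded by (\ref{centre}), and $t_{N+1}/N\to1$ in probability. So the event in (\ref{shift}) occurs whenever $\sup|Z_N|+o_P(1)<z$. This proves Step 1.

\emph{Step 2: $E_H[a\,\mathbf 1\{\sigma D_{n,m}>z\}]\to0$.} Under $H$ the process $B_N(t)=(S_{\lfloor Nt\rfloor}-\lambda\lfloor Nt\rfloor)/\sigma$ converges weakly to $B$ \cite[Theorem 24.1]{Bil}, and $\sigma D_{n,m}=\sup|B_N|$. Fix $\epsilon>0$ and a grid of $p$ points in $(0,1)$. Let $\gamma$ be the law of $B$ on the grid, $f$ its density and $|\cdot|$ its Mahalanobis norm. All variances are at most $1/4$, so $|x|\ge2\|x\|_\infty$.

By (\ref{centre}), every subsequence has a further subsequence along which the centres $(b_k+d/2-\lambda k)/\sigma$ at the grid points converge to a vector $c$. Put
\[
C=[-z,z]^p,\qquad E=C+c,\qquad E'=\{x\in E:\|x\|_\infty\ge z+\epsilon\}.
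\]
If $a>0$, the values of $B_N$ on the grid are within $o(1)$ of $E$. So Step 1 gives $\gamma(E)\ge K(z)$.

For $x\in E$ and $y\in-E$ the midpoint lies in $C$. If moreover $x\in E'$, then $\|x-y\|_\infty\ge2\epsilon$, and so $|x-y|\ge4\epsilon$. We have $f((x+y)/2)^2=f(x)f(y)e^{|x-y|^2/4}$. Apply the Pr\'ekopa-Leindler inequality to $f_1=f\cdot(\mathbf 1_E+4\epsilon^2\mathbf 1_{E'})$, $f_2=f\mathbf 1_{-E}$ and $f_3=f\mathbf 1_C$. It yields
\[
\gamma(C)^2\ge\big(\gamma(E)+4\epsilon^2\gamma(E')\big)\gamma(-E)\ge K(z)^2+4\epsilon^2K(z)\gamma(E') .
\]
As the mesh of the grid tends to zero, $\gamma(C)\to K(z)$. So $\gamma(E')\to0$, uniformly in the possible limits $c$. Together with the asymptotic equicontinuity of $B_N$, this shows that $E_H[a\,\mathbf 1\{\sup|B_N|>z+2\epsilon\}]\to0$. Since $K$ is continuous, Step 2 follows.

Finally, the expectation in (\ref{claim}) equals
\[
\Pr\nolimits_H(\sigma D_{n,m}\le z)-E_Ha+2E_H[a\,\mathbf 1\{\sigma D_{n,m}>z\}],
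\]
and this tends to zero by the two steps.
\end{proof}

\section{Conclusion}

For two-sample tests of Kolmogorov-Smirnov type, the relation between sample sizes, level and unbiasedness is given by the identities (\ref{bal}). If they fail, the test is biased against alternatives arbitrarily close to the hypothesis. If they hold and the size is positive, the power exceeds the size at every continuous alternative. They hold for every weighted Kolmogorov-Smirnov test with equal sample sizes. For unequal sizes they can always be enforced by moving the band and randomizing at its corners, and the test obtained in this way keeps the asymptotic local power of the usual one.

Some questions remain. Theorem \ref{exist} rests on a fixed point argument, and we have not shown that the balanced band is unique or how to compute it quickly. For three or more samples we treated only equal sizes, and only tests based on the range of the empirical distribution functions.

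\begin{thebibliography}{99}
\bibitem{And} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{BT} A. Baernstein II and B. A. Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, \emph{Duke Math. J.} 43 (1976), 245--268.
\bibitem{Bil} P. Billingsley, \emph{Convergence of Probability Measures}, Wiley, 1968.
\bibitem{BH} Z. W. Birnbaum and R. A. Hall, Small sample distributions for multi-sample statistics of the Smirnov type, \emph{Ann. Math. Statist.} 31 (1960), 710--720.
\bibitem{Bub} P. Bubeliny, Some notes on biasedness and unbiasedness of two-sample Kolmogorov-Smirnov test, arXiv:1106.5598 (2011).
\bibitem{Can} P. L. Canner, A simulation study of one- and two-sample Kolmogorov-Smirnov statistics with a particular weight function, \emph{J. Amer. Statist. Assoc.} 70 (1975), 209--211.
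\bibitem{DS} K. A. Doksum and G. L. Sievers, Plotting with confidence: graphical comparisons of two populations, \emph{Biometrika} 63 (1976), 421--434.
\bibitem{Fr} J. Frey, Unbiased goodness-of-fit tests, \emph{J. Statist. Plann. Inference} 139 (2009), 3690--3697.
\bibitem{Gin} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970), 310--328.
\bibitem{GK} A. Y. Gordon and L. B. Klebanov, On a paradoxical property of the Kolmogorov-Smirnov two-sample test, \emph{IMS Collections} 7 (2010), 70--74.
\bibitem{Har} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
\bibitem{JK} J. Jure\v ckov\'a and J. Kalina, Nonparametric multivariate rank tests and their unbiasedness, \emph{Bernoulli} 18 (2012), 229--251.
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959), 1141--1164.
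\bibitem{Led} T. Ledwina, On weighted Kolmogorov-Smirnov-type tests for the two-sample problem, arXiv:2612.05321 (2026).
\bibitem{Leh} E. L. Lehmann, Consistency and unbiasedness of certain nonparametric tests, \emph{Ann. Math. Statist.} 22 (1951), 165--179.
\bibitem{Pre} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\end{thebibliography}

\end{document}
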